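\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\allowdisplaybreaks
\newcommand{\real}{\mathbb R}
\newcommand{\T}{\mathsf T}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\rr}{\mathbf r}
\newcommand{\A}{\mathbf A}
\newcommand{\I}{\mathbf I}
\newcommand{\Q}{\mathbf Q}
\newcommand{\ys}{\mathbf y_{\mathrm s}}
\newcommand{\Rs}{R_{\mathrm s}}
\newcommand{\blam}{\boldsymbol\lambda}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bnu}{\boldsymbol\nu}

\begin{document}
\title{Time-Varying Convex Optimization with Differentially Flat Systems: A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
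Zheng, Simpson-Porco, and Mallada steer a differentially flat system to the minimizer of a time-varying convex program by imposing stable linear dynamics on the gradient of a relaxed barrier potential. Their convergence proof shows that the relaxation has the same minimizer as the logarithmic barrier, and then imports an error bound for the latter. We give a proof that needs neither step. A single strong convexity inequality, applied to two Lagrangians, bounds the objective error and the distance to the optimizer at any point, feasible or not, in terms of the gradient that the controller drives to zero. We assume smooth data, a uniformly strongly convex objective, convex constraints, and uniformly strictly feasible points at which the objective gradient is bounded. These conditions are weaker than the original ones, and the original theorem follows with its explicit constants.
\end{abstract}

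\section{Introduction}\label{sec:intro}

\IEEEPARstart{A}{robot} that pursues a moving goal under moving constraints can be viewed as tracking the minimizer $\y^*(t)$ of a time-varying optimization (TV-O) problem. Zheng, Simpson-Porco, and Mallada \cite{ZSM} showed that, for smooth and strongly convex problems with suitable uniform bounds, a differentially flat system can do this by feedback alone. Their controller makes the gradient of a potential, evaluated at the output $\y(t)$, obey a stable linear equation. The gradient then decays by design. What has to be proved is that a small gradient places $\y(t)$ near $\y^*(t)$.

Without constraints this is immediate from strong convexity. The difficulty lies in their main theorem \cite[Thm.~10]{ZSM}, which handles inequality constraints through a relaxed logarithmic barrier. The only proof of it that we know is the original one, which passes through two auxiliary trajectories: the minimizer $\hat\y^*_\delta(t)$ of the relaxed potential and the minimizer $\hat\y^*_0(t)$ of the logarithmic one. It (a) confines $\hat\y^*_\delta$ to a fixed ball, (b) bounds the barrier multipliers there by separating the nearly active constraints from the others, (c) deduces the exactness property $\hat\y^*_\delta=\hat\y^*_0$, (d) compares $\hat\y^*_0$ with $\y^*$ using \cite[Lemma~1]{Fazlyab} and a bound on the optimal multipliers, and (e) carries the estimate back to $\y$ with a local Lipschitz constant.

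We compare $\y(t)$ with $\y^*(t)$ directly. Of (a)--(e), only the bound on the optimal multipliers remains.

\subsubsection*{Contributions}
The controller analyzed here is that of \cite{ZSM}, unchanged.
\begin{itemize}
\item \emph{A Pointwise Error Bound.} For a strongly convex program with a Lagrange multiplier, and a small enough relaxation threshold, Lemma~\ref{lem:key} bounds both errors at an arbitrary point. If the constraints are nearly satisfied there, weak duality suffices. If not, the barrier weights the most violated constraint so heavily that the same duality estimate controls the violation.

\item \emph{The Main Theorem at Full Strength.} Evaluating this bound along the closed loop gives Theorem~\ref{thm:ineq}. Corollary~\ref{cor:source} recovers \cite[Thm.~10]{ZSM} for every threshold admitted there, with the same constants. Apart from elementary calculus, convexity, and linear algebra, the only outside result used is the existence of multipliers under Slater's condition.

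\item \emph{Weaker Hypotheses.} Besides smoothness, uniform strong convexity of the objective, and convexity of the constraints, we need only uniformly strictly feasible points at which the objective gradient is bounded. The constraint gradients and $\y^*(t)$ may be unbounded. The guaranteed rate for the objective becomes $\min\{2\alpha,\alpha_c,\alpha_s\}$ in place of $\min\{\alpha,\alpha_c,\alpha_s\}$, where $\alpha,\alpha_c,\alpha_s$ are the rates of the linear dynamics, the barrier parameter, and the slack.
\end{itemize}
For completeness, we also verify that the closed-loop equation has global solutions, and we prove the unconstrained and equality constrained theorems of \cite{ZSM}. We claim no new idea for these parts.

\subsubsection*{Other related literature}
The ingredients of Lemma~\ref{lem:key} are known. Our contribution is to combine them so that exactness is no longer needed.

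\noindent\textbf{Prediction--correction methods.} Assigning linear dynamics to the gradient of a barrier potential, with a growing barrier parameter and a shrinking slack, is due to Fazlyab, Paternain, Preciado, and Ribeiro \cite{Fazlyab}. They treat first-order dynamics and the unrelaxed logarithm, and they argue through $\hat\y^*_0$. Relaxed barriers appear earlier in \cite{Hauser,Feller}.

\noindent\textbf{Dual points from barriers.} Reading the slopes of a barrier as dual variables is the classical route to the duality gap on the central path \cite[Sec.~11.2.2]{BV}. Kervadec et al.\ \cite[Prop.~2]{Kervadec} extend it to a linearly continued logarithm. Their bound holds at the exact minimizer of the potential and is the closest precedent for our upper bound on the objective error. It gives no lower bound when that minimizer is infeasible.

\noindent\textbf{Exact penalty estimates.} A penalty of twice the optimal multiplier controls the objective error and the infeasibility together. This is a standard device; see \cite[Thm.~3.60]{Beck} and, for the softplus penalty, \cite[Prop.~2 and Remark~1]{Li}. Bounding multipliers by means of a Slater point is also classical; see \cite[Lemma~1]{Nedic}.

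\subsubsection*{Outline of the paper}
Sections~\ref{sec:flat} and~\ref{sec:problem} describe the systems, the problem, and the closed loop. Sections~\ref{sec:unc} and~\ref{sec:eq} cover the two easier cases. Section~\ref{sec:ineq}, which does not depend on those two, contains the main result. Section~\ref{sec:conc} closes the paper, and the Appendix holds the deferred proofs.

\subsubsection*{Notation}
We write $[p]=\{1,\dots,p\}$ and $\y^{[k]}=(\y,\dot\y,\dots,\y^{(k)})$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_1$ is the $\ell_1$ norm. Gradients $\nabla$ and Hessians $\nabla^2$ are taken in the first argument. In statements about one fixed time, $t$ is omitted.

\section{Differential Flatness}\label{sec:flat}
A system $\dot\x=f(\x,\mathbf u)$ with $\mathbf u\in\real^m$ is differentially flat if it has an output $\y\in\real^m$, depending on $\x$, $\mathbf u$, and finitely many derivatives of $\mathbf u$, that parametrizes its trajectories:
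\begin{equation}\label{eq:flat}
\x=\varphi(\y^{[k]}),\qquad \mathbf u=\psi(\y^{[k]})
\end{equation}
for some $k\ge1$. As in \cite{ZSM}, statements about the plant presuppose that this parametrization is valid along the trajectories considered, so that the feedback $\mathbf u=\psi(\y^{[k-1]},\mathbf v)$ produces $\y^{(k)}=\mathbf v$. Flatness enters only in Corollary~\ref{cor:control}. All other results concern the optimization problem and a differential equation for the output.

\section{Problem Statement}\label{sec:problem}
The output should track
\begin{equation}\label{eq:problem}
\begin{aligned}
\y^*(t):=\arg\min_{\y\in\real^m}\;& f_0(\y,t)\\
\text{s.t.}\;\;& f_i(\y,t)\le0,\quad i\in[p],\\
&\A(t)\y=\mathbf b(t),
\end{aligned}
\end{equation}
where $\A(t)\in\real^{q\times m}$ and $q<m$. Following \cite{ZSM}, we treat three cases: no constraints, equality constraints only, and inequality constraints only.

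\begin{ass}[Smoothness]\label{ass:smooth}
The data $f_0,\dots,f_p,\A,\mathbf b$ are of class $C^\infty$.
\end{ass}

\begin{ass}[Uniform strong convexity]\label{ass:convex}
There is $m_f>0$ with $\nabla^2f_0(\y,t)\succeq m_f\I$ for all $\y$ and $t\ge0$. Each $f_i(\cdot,t)$, $i\in[p]$, is convex.
\end{ass}

\subsection{The Strong Convexity Inequality}
If $F\in C^2(\real^m)$ and $\nabla^2F\succeq m_f\I$, then $F$ has a unique minimizer $\bar\y$, and for every $\y$,
\begin{equation}\label{eq:SC}
\frac{m_f}{2}\|\y-\bar\y\|^2\le F(\y)-F(\bar\y)\le\frac{\|\nabla F(\y)\|^2}{2m_f}.
\end{equation}
Indeed, Taylor's formula gives
\[
F(\y')\ge F(\y)+\nabla F(\y)^\T(\y'-\y)+\tfrac{m_f}{2}\|\y'-\y\|^2 .
\]
Taking $\bar\y$ as the base point yields the left inequality. Minimizing both sides over $\y'$ yields the right one; cf.\ \cite[Sec.~9.1.2]{BV}.

\subsection{Optimization Dynamics}
Fix a Hurwitz polynomial $\zeta^k+a_{k-1}\zeta^{k-1}+\dots+a_0$ with companion matrix $\hat{\mathbf H}$. Choose any $\alpha>0$ such that all its roots have real part below $-\alpha$, and then $\kappa$ such that $\|e^{\hat{\mathbf H}t}\|\le\kappa e^{-\alpha t}$ for $t\ge0$. The \emph{optimization dynamics} of a potential $\Psi(\z,t)$ are
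\begin{equation}\label{eq:dyn}
\rr^{(k)}+\sum_{j=0}^{k-1}a_j\rr^{(j)}=0,\qquad \rr(t):=\nabla\Psi(\z(t),t).
\end{equation}
The equations $\mathbb G_{\rm unc}=0$, $\mathbb G_{\rm eq}=0$, and $\mathbb G_{\rm ineq}=0$ of \cite{ZSM} are \eqref{eq:dyn} for three choices of $\Psi$, with $\rr^{(k)}$ written out by the chain rule.

\begin{lem}[Decay of the gradient]\label{lem:dyn}
Let $\Psi$ be of class $C^{k+1}$. Suppose that, for each $t\ge0$, the map $\nabla\Psi(\cdot,t)$ is a bijection with everywhere invertible Jacobian. Then \eqref{eq:dyn} is equivalent to an explicit equation $\z^{(k)}=g(\z^{[k-1]},t)$. For each $\z^{[k-1]}(0)$ it has a unique solution, defined for all $t\ge0$, and
\begin{equation}\label{eq:decay}
\|\rr(t)\|\le De^{-\alpha t},\qquad D:=\kappa\|\rr^{[k-1]}(0)\|.
\end{equation}
\end{lem}
\begin{proof}See Appendix~\ref{app:dyn}.\end{proof}

The lemma applies to any $C^{k+1}$ potential with $\nabla^2\Psi\succeq m_f\I$, because $\Psi(\z,t)-\rr^\T\z$ then has exactly one critical point for each $\rr$ and $t$.

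\section{Unconstrained Time-Varying Optimization}\label{sec:unc}
Here $p=q=0$, $\z=\y$, and $\Psi=f_0$. The following statement contains \cite[Thm.~2]{ZSM}.

\begin{thm}[Convergence without constraints]\label{thm:unc}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:convex}, every solution of \eqref{eq:dyn} satisfies, with $C:=D/m_f$ and for all $t\ge0$,
\begin{align*}
\|\y(t)-\y^*(t)\|&\le Ce^{-\alpha t},\\
f_0(\y(t),t)-f_0(\y^*(t),t)&\le\tfrac12m_fC^2e^{-2\alpha t}.
\end{align*}
\end{thm}
\begin{proof}
Insert \eqref{eq:decay} into \eqref{eq:SC} with $F=f_0(\cdot,t)$.
\end{proof}

Both constrained cases follow this pattern. Each needs only a substitute for \eqref{eq:SC} at one fixed time.

\section{Equality Constrained Time-Varying Optimization}\label{sec:eq}
Here $p=0$, $\z=(\y,\bnu)\in\real^{m+q}$, and
\[
\Psi(\z,t)=f_0(\y,t)+\bnu^\T\big(\A(t)\y-\mathbf b(t)\big).
\]
Let $\z^*(t)$ denote the optimal primal--dual pair.

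\begin{ass}[Uniform conditioning]\label{ass:eq}
There are $L_f,\tau>0$ such that, for all $t\ge0$, the map $\nabla f_0(\cdot,t)$ is $L_f$-Lipschitz and $\A(t)\A(t)^\T\succeq\tau^2\I$.
\end{ass}

The next result is \cite[Thm.~6]{ZSM}. We follow the original argument, and prove the spectral bound that it takes from Rusten and Winther \cite{RW}.

\begin{thm}[Convergence with equality constraints]\label{thm:eq}
Let Assumptions~\ref{ass:smooth}--\ref{ass:eq} hold, and put
\[
K:=\min\Big\{m_f,\tfrac12\Big(\sqrt{L_f^2+4\tau^2}-L_f\Big)\Big\}.
\]
Then Lemma~\ref{lem:dyn} applies, and every solution of \eqref{eq:dyn} satisfies $\|\z(t)-\z^*(t)\|\le(D/K)e^{-\alpha t}$ for all $t\ge0$.
\end{thm}
\begin{proof}See Appendix~\ref{app:eq}.\end{proof}

\section{Inequality Constrained Time-Varying Optimization}\label{sec:ineq}
Now $q=0$ and $\z=\y$. We need one further hypothesis.

\begin{ass}[Uniform Slater points]\label{ass:slater}
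There are $\rho,M>0$ and points $\ys(t)$ such that, for all $t\ge0$ and $i\in[p]$,
\[
f_i(\ys(t),t)\le-\rho,\qquad\|\nabla f_0(\ys(t),t)\|\le M .
\]
\end{ass}

At a fixed time, let $L(\y,\blam):=f_0(\y)+\sum_i\lambda_if_i(\y)$. The feasible set is closed, convex, and nonempty, so $\y^*$ exists and is unique. The Karush--Kuhn--Tucker (KKT) theorem \cite[Secs.~5.2.3 and~5.5.3]{BV} states that, at a minimizer of a differentiable convex program with a strictly feasible point, there is $\blam^*\ge0$ with
\begin{equation}\label{eq:KKT}
\nabla L(\y^*,\blam^*)=0,\qquad\lambda_i^*f_i(\y^*)=0,\quad i\in[p].
\end{equation}
We fix any such multiplier at each time and write $\ell:=\|\blam^*\|_1$.

The potential of \cite{ZSM} is built as follows. For an integer $m_r\ge k+1\ge2$ and a threshold $\delta>0$, let
\[
B_\delta(\sigma):=\begin{cases}
-\log\sigma,&\sigma\ge\delta,\\
-\log\delta+\sum_{j=1}^{m_r}\frac1j\big(1-\frac\sigma\delta\big)^j,&\sigma<\delta.
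\end{cases}
\]
Given $c_0,\alpha_c,\alpha_s>0$, $s_0\ge0$, and a positive function $\delta(t)$ of class $C^{k+1}$, set $c(t):=c_0e^{\alpha_ct}$, $s(t):=s_0e^{-\alpha_st}$, and
\[
\Phi_\delta(\y,t):=f_0(\y,t)+\frac1{c(t)}\sum_{i=1}^pB_{\delta(t)}\big(s(t)-f_i(\y,t)\big).
\]
We take $\Psi=\Phi_\delta$, and denote its minimizer by $\hat\y^*_\delta(t)$. In \cite{ZSM} a particular $s_0\ge0$ is selected from $\y(0)$; here any value is allowed.

\begin{prop}[Slope of the barrier]\label{prop:barrier}
The slope $-B_\delta'$ is positive, and
\begin{align}
-\sigma B_\delta'(\sigma)&\le1&&\text{for all }\sigma\in\real,\label{eq:B1}\\
-B_\delta'(\sigma)&\ge2/\delta+|\sigma|/\delta^2&&\text{for }\sigma\le0.\label{eq:B2}
\end{align}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:convex}, $\Phi_\delta$ is of class $C^{k+1}$ and $\nabla^2\Phi_\delta\succeq m_f\I$.
\end{prop}
\begin{proof}See Appendix~\ref{app:barrier}.\end{proof}

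The next lemma is the substitute for \eqref{eq:SC}. It holds at every point and involves no barrier minimizer.

\begin{lem}[Pointwise error bound]\label{lem:key}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:convex} hold. Fix a time at which \eqref{eq:KKT} holds and $\ell c\delta\le1$. For any $\y\in\real^m$, put
\[
E:=\frac{\|\nabla\Phi_\delta(\y)\|^2}{2m_f}+\frac pc .
\]
Then $|f_0(\y)-f_0(\y^*)|$ and $\frac{m_f}2\|\y-\y^*\|^2$ are both at most $E+\ell s$.
\end{lem}
\begin{proof}See Appendix~\ref{app:key}.\end{proof}

Along the closed loop, $E$ and $s$ decay exponentially, and the Slater points keep $\ell$ bounded. This gives the main result.

\begin{thm}[Convergence with inequality constraints]\label{thm:ineq}
Let Assumptions~\ref{ass:smooth}, \ref{ass:convex}, and~\ref{ass:slater} hold. Put $N:=M^2/(2m_f\rho)$, and suppose that $\delta(t)\le1/(Nc(t))$ for all $t\ge0$. Then $\ell(t)\le N$, and \eqref{eq:dyn} has a unique global solution from every initial condition. With $C:=D/m_f$, it satisfies, for all $t\ge0$,
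\begin{equation}\label{eq:track}
\|\y(t)-\hat\y^*_\delta(t)\|\le Ce^{-\alpha t}.
\end{equation}
Moreover, $|f_0(\y(t),t)-f_0(\y^*(t),t)|$ and $\frac{m_f}2\|\y(t)-\y^*(t)\|^2$ are both at most
\begin{equation}\label{eq:main}
\frac{m_fC^2}{2}e^{-2\alpha t}+\frac p{c_0}e^{-\alpha_ct}+\ell(t)s_0e^{-\alpha_st}.
\end{equation}
In particular, $\y(t)-\y^*(t)\to0$ exponentially.
\end{thm}
\begin{proof}See Appendix~\ref{app:ineq}.\end{proof}

To compare with \cite[Thm.~10]{ZSM}, we record its remaining hypotheses and its constants. They play no part in Theorem~\ref{thm:ineq}.

\begin{ass}[Original regularity conditions]\label{ass:source}
The following hold for all $t\ge0$, with positive constants independent of $t$.
\begin{enumerate}
\item For each $R>0$ and $i=0,\dots,p$, one has $\|\nabla f_i(\y,t)\|\le M_i(R)$ whenever $\|\y\|\le R$.
\item There is $\ys(t)$ with $\|\ys(t)\|\le\Rs$ and $f_i(\ys(t),t)\le-\rho$ for $i\in[p]$.
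\item There is $\bar{\mathbf d}(t)$ with $\|\bar{\mathbf d}(t)\|\le d$ and $\nabla f_i(\y^*(t),t)^\T\bar{\mathbf d}(t)\le-\epsilon$ for each constraint active at $\y^*(t)$.
\end{enumerate}
\end{ass}

Define
\begin{align*}
K_{\mathrm s}&:=M_0(\Rs)+\tfrac1{c_0\rho}\textstyle\sum_{i=1}^pM_i(\Rs),\\
R&:=\Rs+\max\{2M_0(\Rs),K_{\mathrm s}\}/m_f,\\
\Lambda&:=\max\Big\{\tfrac{2(\Rs+R)}\rho\Big(M_0(R)+\tfrac{2\sum_{i=1}^pM_i(R)}{c_0\rho}\Big),\tfrac2{c_0\rho}\Big\}.
\end{align*}

\begin{cor}[Theorem 10 of \cite{ZSM}]\label{cor:source}
Let Assumptions~\ref{ass:smooth}, \ref{ass:convex}, and~\ref{ass:source} hold, and let $\delta(t)<\min\{\rho,1/(\Lambda c(t))\}$ for all $t\ge0$. Then every solution of \eqref{eq:dyn} satisfies $\y(t)-\y^*(t)\to0$, the estimate \eqref{eq:track}, and
\[
|f_0(\y(t),t)-f_0(\y^*(t),t)|\le C'e^{-\beta t},\qquad t\ge0,
\]
where $\beta:=\min\{\alpha,\alpha_c,\alpha_s\}$ and
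\[
C':=M_0(R+C)\,C+\frac p{c_0}+\frac{M_0(R)\,d\,s_0}\epsilon .
\]
\end{cor}
\begin{proof}See Appendix~\ref{app:source}.\end{proof}

\begin{rem}[The threshold need not be tuned]
For arbitrary $\delta>0$, Lemma~\ref{lem:key} holds with the bound $E+\ell\tilde s$, where $\tilde s:=s+2\ell c\delta^2$. To see this, split the two cases of its proof at $\tilde s$ instead of $s$. In the second case $\sigma_j<-2\ell c\delta^2$, so the last term of \eqref{eq:B2} gives $\mu_j\ge2\ell$, and nothing else changes. Consequently, under Assumptions~\ref{ass:smooth}, \ref{ass:convex}, and~\ref{ass:slater}, the conclusions of Theorem~\ref{thm:ineq} hold for $\delta(t)=\delta_0/c(t)$ with any $\delta_0>0$, once $p$ is replaced by $p+2N^2\delta_0^2$ in \eqref{eq:main}.
\end{rem}

Finally, we return to the plant and obtain \cite[Thms.~3, 7, and~11]{ZSM}.

\begin{cor}[Control of the flat system]\label{cor:control}
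Consider a flat system as in Section~\ref{sec:flat}, under the hypotheses of Theorem~\ref{thm:unc}, \ref{thm:eq}, or~\ref{thm:ineq}, or of Corollary~\ref{cor:source}. Let $g_\y$ be the $\y$-component of the map $g$ in Lemma~\ref{lem:dyn}, and apply
\[
\mathbf u=\psi\big(\y^{[k-1]},g_\y(\z^{[k-1]},t)\big).
\]
In the equality constrained case, let the controller generate $\bnu$ from the remaining components of $g$. Then the corresponding estimates hold, and $\y(t)-\y^*(t)\to0$ from every initial condition.
\end{cor}
\begin{proof}
The closed loop obeys $\z^{(k)}=g(\z^{[k-1]},t)$, which is \eqref{eq:dyn}.
\end{proof}

\section{Conclusions and Future Work}\label{sec:conc}
Convergence of the controller of \cite{ZSM} follows from strong convexity and two scalar properties of the relaxed barrier, \eqref{eq:B1} and \eqref{eq:B2}. The exactness of the relaxation \cite[Lemma~8]{ZSM} is a separate fact, which we have neither used nor reproved. Like the original theorems, ours assume exact realization of the optimization dynamics and do not assert feasibility during transients. Since Lemma~\ref{lem:key} holds at every point, any bound on the gradient of the potential under sampling or saturation would give a tracking bound. Obtaining such bounds is left for future work.

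\appendices

\section{Proof of Lemma~\ref{lem:dyn}}\label{app:dyn}
For $1\le j\le k$, the chain rule gives
\[
\rr^{(j)}=\nabla^2\Psi(\z,t)\,\z^{(j)}+P_j(\z^{[j-1]},t)
\]
with $P_j$ continuous. Hence \eqref{eq:dyn} can be solved for $\z^{(k)}$, and the initial data $\z^{[k-1]}(0)$ and $\rr^{[k-1]}(0)$ determine each other. The linear equation has the unique solution
\[
\rr^{[k-1]}(t)=(e^{\hat{\mathbf H}t}\otimes\I)\,\rr^{[k-1]}(0),
\]
which satisfies \eqref{eq:decay}. The relation $\nabla\Psi(\z(t),t)=\rr(t)$ then determines $\z(t)$ uniquely for all $t\ge0$. This curve is $C^k$ by the implicit function theorem, so it is the required solution.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:eq}}\label{app:eq}
Fix $t$. The equation $\nabla\Psi(\z)=(\rr_1,\rr_2)$ is the Lagrange condition for minimizing $f_0(\y)-\rr_1^\T\y$ subject to $\A\y=\mathbf b+\rr_2$. It has exactly one solution, by strong convexity and the full row rank of $\A$. Thus $\nabla\Psi$ is a bijection.

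The Hessian of $\Psi$, and its average over any segment, has the symmetric form
\[
\mathbf W=\begin{bmatrix}\Q&\A^\T\\ \A&0\end{bmatrix},\qquad m_f\I\preceq\Q\preceq L_f\I .
\]
Suppose that $\mathbf W$ has an eigenvector $(\mathbf e_1,\mathbf e_2)$ with eigenvalue $\theta$, where $|\theta|<K$. Then $0\prec\Q-\theta\I\preceq(L_f+K)\I$ and $\mathbf e_1=-(\Q-\theta\I)^{-1}\A^\T\mathbf e_2$, so we may normalize $\|\mathbf e_2\|=1$. From $\A\mathbf e_1=\theta\mathbf e_2$ and $K(L_f+K)\le\tau^2$ we get
\[
-\theta=\mathbf e_2^\T\A(\Q-\theta\I)^{-1}\A^\T\mathbf e_2\ge\frac{\tau^2}{L_f+K}\ge K,
\]
a contradiction. Hence $\|\mathbf W^{-1}\|\le1/K$, and Lemma~\ref{lem:dyn} applies. Averaging over the segment from $\z^*$ to $\z$ gives $\nabla\Psi(\z)=\mathbf W(\z-\z^*)$, and \eqref{eq:decay} finishes the proof.\hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:barrier}}\label{app:barrier}
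For $\sigma\ge\delta$ we have $-B_\delta'(\sigma)=1/\sigma$. For $\sigma<\delta$, put $\xi:=1-\sigma/\delta>0$. Then
\[
-B_\delta'(\sigma)=\frac{1+\xi+\dots+\xi^{m_r-1}}\delta,\qquad-\sigma B_\delta'(\sigma)=1-\xi^{m_r}.
\]
The second identity gives \eqref{eq:B1}, and the terms $1+\xi$ of the first give \eqref{eq:B2}. The slope $-B_\delta'$ is positive and decreasing, so $B_\delta$ is decreasing and convex. Therefore each $B_\delta(s-f_i(\cdot))$ is convex, and $\nabla^2\Phi_\delta\succeq m_f\I$. Smoothness follows from $B_\delta(\sigma)=B_1(\sigma/\delta)-\log\delta$, since $B_1$ continues $-\log$ by its Taylor polynomial of degree $m_r\ge k+1$.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}
Write $\Delta:=f_0(\y)-f_0(\y^*)$ and $V:=\max\{0,f_1(\y),\dots,f_p(\y)\}$. By \eqref{eq:KKT}, the function $L(\cdot,\blam^*)$ is minimized at $\y^*$, with value $f_0(\y^*)$. The left half of \eqref{eq:SC} gives
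\begin{equation}\label{eq:lower}
\frac{m_f}2\|\y-\y^*\|^2\le\Delta+\sum_i\lambda_i^*f_i(\y)\le\Delta+\ell V.
\end{equation}

Next, freeze the barrier slopes at $\y$: put $\sigma_i:=s-f_i(\y)$ and $\mu_i:=-B_\delta'(\sigma_i)/c>0$. The function $L(\cdot,\bmu)$ is $m_f$-strongly convex, and its gradient at $\y$ is $\nabla\Phi_\delta(\y)$. Its minimum is at most $L(\y^*,\bmu)\le f_0(\y^*)$. The right half of \eqref{eq:SC} gives
\begin{equation}\label{eq:upper}
\Delta+\sum_i\mu_if_i(\y)\le\frac{\|\nabla\Phi_\delta(\y)\|^2}{2m_f}.
\end{equation}
By $s\ge0$ and \eqref{eq:B1}, each summand satisfies $\mu_if_i(\y)\ge-\mu_i\sigma_i\ge-1/c$. Hence $\Delta\le E$. In view of \eqref{eq:lower}, it remains to bound $\Delta+\ell V$ and $-\Delta$ by $E+\ell s$.

\emph{Case $V\le s$.} Then $\Delta+\ell V\le E+\ell s$, and \eqref{eq:lower} gives $-\Delta\le\ell V\le\ell s$.

\emph{Case $V>s$.} Choose $j$ with $f_j(\y)=V$. Then $\sigma_j<0$, so $\mu_j\ge2/(c\delta)\ge2\ell$ by \eqref{eq:B2}. The $j$th summand in \eqref{eq:upper} is thus at least $2\ell V$, and
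\[
\Delta+2\ell V\le E .
\]
In particular $\Delta+\ell V\le E$. Since $\Delta+\ell V\ge0$ by \eqref{eq:lower}, we also have $-\Delta\le\Delta+2\ell V\le E$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:ineq}}\label{app:ineq}
The first inequality in \eqref{eq:lower} uses only \eqref{eq:KKT} and strong convexity. At the point $\ys$ it yields
\begin{equation}\label{eq:slater}
\frac{m_f}2\|\ys-\y^*\|^2+\rho\ell\le f_0(\ys)-f_0(\y^*)\le\frac{M^2}{2m_f},
\end{equation}
where the last step is \eqref{eq:SC} for $F=f_0$, together with $f_0(\y^*)\ge\min_{\real^m}f_0$. Thus $\ell\le N$ and $\ell c\delta\le1$ at all times.

By Proposition~\ref{prop:barrier} and Lemma~\ref{lem:dyn}, the solution is unique and global, and $\|\nabla\Phi_\delta(\y(t),t)\|\le m_fCe^{-\alpha t}$. Inserting this into \eqref{eq:SC} with $F=\Phi_\delta(\cdot,t)$ gives \eqref{eq:track}. Inserting it into Lemma~\ref{lem:key} gives \eqref{eq:main}.\hfill$\blacksquare$

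\section{Proof of Corollary~\ref{cor:source}}\label{app:source}
Since $\Rs\le R$, Assumption~\ref{ass:slater} holds with $M:=\min\{M_0(\Rs),M_0(R)\}$. We have $R\ge\Rs+2M/m_f$, and so $\Lambda\ge2RM/\rho\ge8N$. Theorem~\ref{thm:ineq} therefore applies. It remains to compare the first and third coefficients in \eqref{eq:main} with those in $C'$.

For the first, take any $\y$ with $\|\y\|=R+C$. Strong convexity gives
\[
2m_f(R+C)\le\|\nabla f_0(\y)-\nabla f_0(-\y)\|\le2M_0(R+C),
\]
so $m_fC^2/2\le M_0(R+C)\,C$.

For the third, \eqref{eq:slater} gives $\|\y^*\|\le\Rs+M/m_f\le R$. As in \cite{ZSM}, we multiply the first equation of \eqref{eq:KKT} by $\bar{\mathbf d}$. Inactive constraints have zero multipliers, so
\[
\epsilon\ell\le-\sum_i\lambda_i^*\nabla f_i(\y^*)^\T\bar{\mathbf d}=\nabla f_0(\y^*)^\T\bar{\mathbf d}\le M_0(R)\,d .
\]
Hence \eqref{eq:main} is at most $C'e^{-\beta t}$.\hfill$\blacksquare$

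\end{document}
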